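\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mech}{\texttt{2-Prop}}
\newcommand{\thd}{\mathsf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Why Leaders Do Not Wait: A Short Equilibrium Proof for \mech\ with Homogeneous, Deadline-Bounded Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain proposer can raise the value of its block by publishing it late. The mechanism \mech\ of Rasheed, Desai and Gujar discourages this by appointing two proposers and dividing the reward according to whose block each attestor sees first. Their main theorem assumes that both proposers have the same latency density, supported on $[0,\tau_1]$, where $\tau_1$ is the attestation deadline, and that a delay $\delta$ multiplies the value of a block by $1+c\delta/\tau_1$. It states that immediate publication is a Nash equilibrium when $c\le1$. We prove this theorem in a few lines, using linearity of expectation and the fact that two independent samples from one distribution on $m$ cells share a cell with probability at least $1/m$. The proof needs no derivatives, no binomial sums and no assumption on the shape of the density. In the same setting, it gives a strict equilibrium for every $c\le2$.
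\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{Timing Games in Blockchains.}
In a leader-based blockchain, a designated \emph{proposer} publishes a block in each slot, and the block is accepted if enough \emph{attestors} receive it by a deadline $\tau_1$. Transactions keep arriving during the slot, so a proposer gains fees and other extractable value by waiting. This behavior is called a \emph{timing game}~\cite{oz,schwarz}. It takes revenue from the next proposer and makes missed slots more likely.

\textbf{The Equilibrium Theorem for \mech.}
Rasheed, Desai and Gujar~\cite{source} counter timing games with competition. Their mechanism \mech\ has two proposers per slot, and each attestor votes for the block that reached it first. If both blocks collect enough attestations, the reward is divided in proportion to the votes. Their main result~\cite[Theorem~1]{source} concerns proposers with a common latency density supported on $[0,\tau_1]$ and a block value that grows as $1+c\delta/\tau_1$ with the delay $\delta$. It says that, for $c\le 1$, it is a Nash equilibrium for neither proposer to wait.

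\textbf{Challenges.}
A delay changes the value of the block, the share of the votes and the chance of collecting enough attestations. The argument in~\cite{source}, the only earlier one that we know of, tracks all three exactly. It starts from a fourfold sum for the utility, reduces the sum with a Fubini identity and binomial identities, and differentiates the result. It then uses a monotonicity assertion to pass to $\delta=0$, where it applies an $L^2$ bound on the density. That assertion is not proved there, and it fails for some unimodal densities (Appendix~\ref{app:mono}).

\textbf{Our Approach.}
We compare the utility of a delay directly with the utility of no delay. Against a punctual opponent, every attestor votes, and the attestation threshold can only hurt the late proposer. Its expected share is therefore at most its chance of winning the race to \emph{one} attestor. To bound this chance, we cut $[0,\tau_1]$ into cells no longer than the delay. The late proposer loses whenever the two latencies fall in the same cell, and this loss alone outweighs the extra block value.

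\textbf{Contributions.}
For a common latency density supported in $[0,\tau_1]$: (i) we give a short, self-contained proof of~\cite[Theorem~1]{source}, for every committee size and threshold; (ii) by the same proof, the equilibrium is strict, holds for all $c\le2$, and does not require unimodality; (iii) we show that, without a shape assumption, the constant $2$ is best possible whenever the threshold is below the committee size. The probability bound that we use is known (see Section~\ref{sec:related}), and we prove it in full. Our contribution is the reduction of the theorem to it.

\textbf{Organization of the paper.}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:analysis} contains the entire proof. Section~\ref{sec:discussion} examines the hypotheses, Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:conclusion} concludes. The appendix holds side calculations that the proof does not use.

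\section{The Model and Preliminaries}
\label{sec:model}

The mechanism and the game below are those of~\cite{source}.

\subsection{Network Model}

A slot has two proposers $P_0,P_1$ and $n\ge1$ attestors $A_0,\dots,A_{n-1}$. We write $i^+=1-i$. Proposer $P_i$ publishes its block $B_i$ at a time $\delta_i\in[0,\tau_1]$ of its choice, and the block reaches $A_j$ at time $\delta_i+T_{ij}$. The \emph{latencies} $T_{ij}$ are independent. We work in the setting of~\cite[Theorem~1]{source}: the proposers are \emph{homogeneous}, meaning that all latencies have the same density $f$, and $f$ vanishes outside $[0,\tau_1]$. Simultaneous arrivals have probability zero and are ignored.

\subsection{The Mechanism \mech}

An attestor attests to each block that it receives by time $\tau_1$. If there is such a block, it also votes for the earliest one. Let $X_i$ and $Y_i$ count the attestations and the votes for $B_i$. Given a threshold $1\le\thd\le n$, call $B_i$ \emph{eligible} if $X_i\ge\thd$. A sole eligible block is confirmed, and a fair coin decides between two eligible blocks. Proposer $P_i$ is paid the fraction
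\[
R_i=\begin{cases}
Y_i/(Y_0+Y_1)&\text{if both blocks are eligible,}\\
1&\text{if only $B_i$ is eligible,}\\
0&\text{if $B_i$ is not eligible}
\end{cases}
\]
of the value of the confirmed block. The normalized value of a block published at time $\delta$ is $1+v(\delta)$, where $v(\delta)=c\delta/\tau_1$.\footnote{This is the convention of the theorem in~\cite{source}. The proof given there absorbs $\tau_1$ into $c$, so that $c\le1$ becomes $c\le1/\tau_1$.}

\subsection{Latency Game}

In the \emph{Latency Game}, $P_i$ chooses $\delta_i$, and its utility is its expected payment
\begin{equation}
\label{eq:utility}
U_i(\delta_0,\delta_1)=\E[R_iW],
\end{equation}
where $W$ is the value of the confirmed block, or $0$ if there is none. The closed form in~\cite[Section~4.2]{source} is this expectation written as a sum (Appendix~\ref{app:closed}).

\begin{definition}[Nash Equilibrium]
The profile $(0,0)$ is a \emph{Nash equilibrium} if $U_0(\delta,0)\le U_0(0,0)$ and $U_1(0,\delta)\le U_1(0,0)$ for all $\delta\in(0,\tau_1]$. It is \emph{strict} if all these inequalities are strict.
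\end{definition}

\section{Analysis of the Latency Game}
\label{sec:analysis}

\subsection{Basic Result}

Let $T,T'$ be independent with density $f$, and let
\[
p(\delta)=\Pr(T+\delta<T')
\]
be the chance of winning one race after starting $\delta$ late. By symmetry, $p(0)=\frac12$.

\begin{lemma}
\label{lem:race}
For every $\delta\in(0,\tau_1]$, we have $(1+\delta/\tau_1)\,p(\delta)<\frac12$.
\end{lemma}

\begin{proof}
Partition $[0,\tau_1]$ into $m=\lceil\tau_1/\delta\rceil$ consecutive intervals of length at most $\delta$, and let $a_1,\dots,a_m$ be their probabilities under $f$. If $T+\delta<T'$, then $T'$ lies in a later interval than $T$. Hence
\[
2p(\delta)\;\le\;2\sum_{k<l}a_ka_l\;=\;1-\sum_k a_k^2\;\le\;1-\frac1m\;<\;\frac{1}{1+\delta/\tau_1}.
\]
The last two steps use the Cauchy--Schwarz inequality $1=(\sum_k a_k)^2\le m\sum_k a_k^2$ and the bound $m<1+\tau_1/\delta$.
\end{proof}

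\subsection{Utility Computation}

Let $P_0$ publish at time $\delta$ and $P_1$ at time $0$. No latency exceeds $\tau_1$, so $B_1$ reaches every attestor in time. Thus $B_1$ is eligible, all $n$ attestors vote, and $A_j$ votes for $B_0$ exactly when $T_{0j}+\delta<T_{1j}$. Proposer $P_0$ is paid only if $B_0$ is eligible too, in which case the coin chooses between the values $1$ and $1+c\delta/\tau_1$. Therefore
\begin{equation}
\label{eq:deviation}
U_0(\delta,0)=\Bigl(1+\frac{c\delta}{2\tau_1}\Bigr)\,\E\Bigl[\frac{Y_0}{n}\,\ind\{X_0\ge\thd\}\Bigr]
\qquad\text{and}\qquad
\E\Bigl[\frac{Y_0}{n}\Bigr]=p(\delta),
\end{equation}
the second identity being linearity of expectation.

\subsection{Equilibrium Analysis}

The following statement contains~\cite[Theorem~1]{source} as the case $c\le1$.

\begin{theorem}
\label{thm:main}
Suppose that the proposers have a common latency density that vanishes outside $[0,\tau_1]$, and that $c\le2$. Then, for all $1\le\thd\le n$, the profile $(0,0)$ is a strict Nash equilibrium of the Latency Game.
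\end{theorem}

\begin{proof}
For $\delta=0$ we have $X_0=n$, so Equation~\ref{eq:deviation} gives $U_0(0,0)=p(0)=\frac12$. For $\delta\in(0,\tau_1]$, use $c\le 2$ and drop the indicator in Equation~\ref{eq:deviation}. By Lemma~\ref{lem:race},
\[
U_0(\delta,0)\;\le\;(1+\delta/\tau_1)\,p(\delta)\;<\;\tfrac12\;=\;U_0(0,0).
\]
The same holds for $P_1$ by symmetry.
\end{proof}

\section{Further Discussion}
\label{sec:discussion}

The proof uses little of the model. Theorem~\ref{thm:main} survives each of the following changes, with its other hypotheses kept.
\begin{itemize}
\item[i.] \emph{Correlated attestors.} It is enough that, for each $j$, the latencies $T_{0j}$ and $T_{1j}$ are independent with a common density $f_j$ on $[0,\tau_1]$. Indeed, one can apply Lemma~\ref{lem:race} at each attestor and average. No independence across attestors is needed.
\item[ii.] \emph{Nonlinear block values.} The only properties of $v$ that we used are $v(0)=0$ and $v(\delta)\le2\delta/\tau_1$.
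\item[iii.] \emph{A manipulated coin, when $c\le1$.} In this range, both blocks are worth at most $1+\delta/\tau_1$. The bound $U_0(\delta,0)\le(1+\delta/\tau_1)p(\delta)$ then holds even if the late proposer decides which eligible block is confirmed.
\end{itemize}

Although the estimates look crude, the constant that they give cannot be raised in general.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $1\le\thd<n$ and $c>2$. There is a common latency density with support $[0,\tau_1]$ for which $(0,0)$ is not a Nash equilibrium.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The density constructed there has many peaks, so the proposition does not determine the best constant for unimodal densities.

\section{Related Work}
\label{sec:related}

\textbf{Timing Games.}
Schwarz-Schilling et al.~\cite{schwarz} and \"Oz et al.~\cite{oz} study the profitability of late proposals in Ethereum. Kelkar et al.~\cite{kelkar} study reward functions that give proposers an incentive to keep a consensus protocol responsive.

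\textbf{Multiple Proposers.}
The closest work is that of Rasheed, Desai and Gujar~\cite{source}, to whom the mechanism, the game and the statement for $c\le1$ are due. Their proof also begins from the fact that a punctual block reaches every attestor. It goes on to express $U_0(\delta,0)$ as the product of $p(\delta)$, a binomial tail and the mean block value. Equation~\ref{eq:deviation} replaces that computation, and Lemma~\ref{lem:race} replaces the analysis of the derivative. Abraham et al.~\cite{abraham} analyze a different multi-leader game, in which a leader is paid only when its own block is finalized. They find that leaders still delay in equilibrium.

\textbf{Small Ball Inequalities.}
For independent, identically distributed real random variables $Z,Z'$ and $b>a>0$, Alon and Yuster~\cite{alon} prove that
\[
\Pr(|Z-Z'|\le b)<(2\lceil b/a\rceil-1)\Pr(|Z-Z'|\le a).
\]
Using a combinatorial method that goes back to Katona, Li and Madiman~\cite[Corollary~3.4]{li} prove for all $a,b>0$ that
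\[
\Pr(|Z|\le b)^2\le\lceil2b/a\rceil\Pr(|Z-Z'|\le a).
\]
The estimate $2p(\delta)\le1-1/m$ in Lemma~\ref{lem:race} is the case $Z=T-\tau_1/2$, $b=\tau_1/2$, $a=\delta$ of their inequality. Our proof of it is the standard collision-probability argument. The density in Proposition~\ref{prop:sharp} is a smoothed version of the equally spaced examples in these two papers.

\section{Conclusion}
\label{sec:conclusion}

For homogeneous proposers whose latencies never exceed the deadline, the equilibrium theorem for \mech\ comes down to a race to a single attestor. A unilateral delay $\delta$ leaves a proposer with less than $1/(1+\delta/\tau_1)$ of its expected share. For $c\le2$, it multiplies the mean block value by at most $1+\delta/\tau_1$. We have not addressed uniqueness of the equilibrium, heterogeneous proposers, or latencies that can exceed $\tau_1$, none of which is covered by~\cite[Theorem~1]{source}.

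\appendix

\section{Additional Proofs}

\subsection{Agreement with the Closed-Form Utility}
\label{app:closed}

Fix an attestor. In the notation of~\cite[Equations~6--8]{source}, $q_i$ is the probability that $B_i$ reaches it in time, $\hat q_i=1-q_i$, and $p_i$ is the probability that both blocks reach it in time with $B_i$ first. Consider the event that $X_i=x$ and $X_{i^+}=y$, that $w$ attestors receive both blocks in time, and that $z$ of these $w$ receive $B_i$ first. Its probability is
\[
\binom nw\binom{n-w}{x-w}\binom{n-x}{y-w}\binom wz
(q_i\hat q_{i^+})^{x-w}(q_{i^+}\hat q_i)^{y-w}(\hat q_i\hat q_{i^+})^{n-x-y+w}\,p_i^{z}\,p_{i^+}^{w-z}.
\]
For $x,y\ge\thd$, on this event $R_i=(x-w+z)/(x+y-w)$ and the mean of $W$ is $1+(v(\delta_0)+v(\delta_1))/2$. Summing these contributions to Equation~\ref{eq:utility} gives the term $\mathfrak R_i^1$ of~\cite{source}. The remaining contribution is $\Pr(X_i\ge\thd)\Pr(X_{i^+}<\thd)(1+v(\delta_i))$, which is the term $\mathfrak R_i^2$. The utility in~\cite{source} is $\mathfrak R_i^1+\mathfrak R_i^2$.

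\subsection{Sharpness}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Rescale time so that $\tau_1=1$, and let $m\ge2$ be an integer. Place $m$ intervals of length $1/m^2$ in $[0,1]$, separated by $m-1$ gaps of length $1/m$. These lengths sum to $1$. Let $g$ be the uniform density on the union of the intervals, and consider the profile $(1/m,0)$.

First draw the latencies from $g$. Almost surely, $B_0$ wins an attestor exactly when its latency lies in an earlier interval than that of $B_1$, so $\E[Y_0/n]=\frac12(1-\frac1m)$. Also, $B_0$ misses the deadline at an attestor exactly when its latency lies in the last interval, which has probability $1/m$. As $\thd<n$, the event $X_0<\thd$ requires two misses, so its probability is at most $\binom n2/m^2$. Hence
\[
\E[R_0]\ge\frac12-\frac1{2m}-\binom n2\frac1{m^2}.
\]

To obtain full support, replace each of the $2n$ latencies, independently with probability $1/m^2$, by a fresh uniform sample from $[0,1]$. The latencies now have density $f=(1-m^{-2})g+m^{-2}$ on $[0,1]$. Since $0\le R_0\le1$, the replacement changes $\E[R_0]$ by at most $2n/m^2$. With $C=\binom n2+2n$, Equation~\ref{eq:deviation} gives
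\[
U_0(1/m,0)\ge\Bigl(1+\frac c{2m}\Bigr)\Bigl(\frac12-\frac1{2m}-\frac C{m^2}\Bigr)
=\frac12+\frac{c-2}{4m}+O(m^{-2}),
\]
where $n$ and $c$ are fixed. For large $m$, this exceeds $U_0(0,0)=\frac12$.
\end{proof}

\subsection{The Monotonicity Step in the Earlier Argument}
\label{app:mono}

The reduction to $\delta=0$ in~\cite[Appendix~A.2]{source} relies on the assertion that
\[
h(\delta)=\frac1{p(\delta)}\int_0^{\tau_1-\delta}f(x)f(x+\delta)\,dx
\]
increases with $\delta$. Take $\tau_1=1$, and let $f$ equal $\frac52$ on $[0,\frac14]$ and $\frac12$ on $(\frac14,1]$. This density is nonincreasing on its support, hence unimodal. It has $\int_0^1 f^2=\frac74$, so it meets the $L^2$ assumption of~\cite{source}, and $h(0)=\frac72$. On the other hand,
\[
\int_0^{1/2}f(x)f(x+\tfrac12)\,dx=\frac38,
\qquad
p(\tfrac12)=\frac12\int_0^{1/2}f(x)(\tfrac12-x)\,dx=\frac18,
\]
so $h(\frac12)=3<h(0)$. The example affects only this step of the earlier argument. The statement of~\cite[Theorem~1]{source} is correct, by Theorem~\ref{thm:main}.

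\end{document}
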